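# Memory Limits of Layered Forgetting RLS Identification under Finite Excitation and Worst-Case $\ell_p$ Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Identification methods for finite excitation (FE), including two-layered forgetting recursive least squares (RLS), keep an augmented regressor matrix and an auxiliary vector in place of the data. Without noise, this compression need not lose anything. However, it can lose robustness, and this study bounds the loss from both sides. We consider all methods that store $N$ linear combinations of the outputs and update them with coefficients determined by the regressors seen so far. Their worst-case error for $n$ parameters under $\ell_p$-bounded noise, with fixed $1\le p<\infty$, is compared with that of the best batch estimator. If $p$ is not an even integer and $N$ is polynomial in $n$, the ratio is at least $\exp(n^{1-o(1)})$ on some FE regressor. A new augmented regressor with $N=n$ keeps it within $\exp(O(n))$. For even $p$, a bounded ratio requires, and is attained with, $N$ of order $n^{p-1}$. For $p=1$, the results extend to changing parameters of bounded total variation, with $N=2n$ in the upper bound.

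## 1. INTRODUCTION

Parameter convergence without persistent excitation is usually obtained by remembering informative data. Regressor extensions store filtered sums (Kreisselmeier, 1977; Korotina et al., 2021), and concurrent learning stores selected samples (Chowdhary et al., 2013). The two-layered method of Tsuruhara and Ito (2025) builds an augmented regressor by directional forgetting (Cao and Schwartz, 2000) and applies exponentially forgetting RLS to it. Its convergence analysis is noise-free, while its robustness to noise and characteristic changes is argued from conditioning and simulations. Robustness guarantees exist for related algorithms (Efimov et al., 2019; Lai and Bernstein, 2023). However, they do not tell us whether better forgetting rules, more layers, or larger stacks could approach an estimator that keeps all the data.

In contrast, the literature on sketching measures the cost of compression directly. For $1\le p\le2$, random linear sketches achieve distortion polynomial in the dimension (Meng and Mahoney, 2013), but only for data fixed in advance, not for every noise sequence. The deterministic sketches of Woodruff and Yasuda (2022) have bounds that depend on the length and on the precision or conditioning of the data. The closest lower bound is due to Li et al. (2021). They show that approximating $\|\Phi x\|_p$ within $1+\epsilon$ requires about $\epsilon^{-2}$ bits unless $p$ is an even integer. This leaves room for polynomial memory with polynomial distortion.

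In this study, we exclude that possibility for recursions that are linear in the outputs, have coefficients determined causally by the regressors, and face worst-case $\ell_p$ noise. Unless the finite exponent $p$ is even, polynomially many stored combinations lose a nearly exponential factor on some FE regressor. With a fixed number of layers, a polynomial factor is possible only for $p=2$. The proof forces a small loss using a few auxiliary parameters, and then reuses those parameters for every sample so that the losses multiply.

We also construct an augmented regressor whose loss is at most exponential, however long or ill-conditioned the record is. For $p=1$, a second layer extends this guarantee to characteristic changes. The lower bounds use very long, specially designed records, so they limit uniform guarantees rather than predict typical behavior.

## 2. Problem Formulation and Preliminaries

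Consider the model
$$
y(k+1)=\phi^T(k)\theta+v(k),\qquad \|\phi(k)\|\le1, \tag{1}
$$
where $\theta\in\mathbb R^n$, $\phi$ is an exogenous regressor, $v$ is noise, and $\|\cdot\|$ is the Euclidean norm. Stacking $t$ samples gives $Y=\Phi\theta+v$. The *record* $\Phi$ satisfies the FE condition if it has full column rank. Throughout, $1\le p<\infty$, $1/p+1/q=1$, and arithmetic is exact. The letters $c,C$ denote positive constants that depend only on $p$ and may change between occurrences.

**Definition 1.** An *extension with $N$ registers* is a recursion
$$
M(k+1)=A(k)M(k)+b(k)y(k+1),\qquad M(0)=0\in\mathbb R^N, \tag{2}
$$
where $A(k)$ and $b(k)$ are arbitrary functions of $\phi(0),\dots,\phi(k)$. Writing $M(t)=WY$, its augmented regressor matrix is $\Omega(t)=W\Phi$.

Storage of regressors is not restricted, and the estimate may be any function of $\Phi$ and $M(t)$. The two-layered method has $N=2n$: its registers are the auxiliary vector and the estimate, less the known contribution of the initial estimate. Using $m$ such layers gives $N=mn$. A stack of $N$ samples selected by their regressors also has the form (2).

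**Definition 2.** The *available* and *retained* excitation are
$$
\sigma_p=\min_{\|\theta\|=1}\|\Phi\theta\|_p,\qquad
\bar\sigma_p=\min\{\|v\|_p:\ W(\Phi\theta+v)=0,\ \|\theta\|=1\}.
$$
The *loss* of an extension is the least $L\in[1,\infty]$ such that $\sigma_p\le L\bar\sigma_p$ on every record. The infimum of the loss over extensions with $N$ registers is denoted by $L_p(n,N)$.

**Lemma 3.** Fix a record with $\bar\sigma_p>0$. The least worst-case parameter error of an estimator based on $(\Phi,M(t))$, over all $\theta$ and $\|v\|_p\le\eta$, lies between $\eta/\bar\sigma_p$ and $2\eta/\bar\sigma_p$. For estimators based on $(\Phi,Y)$, the same holds with $\sigma_p$.

**Proof.** Scale a minimizing pair so that $\|v\|_p=\eta$. Both $(\theta,v)$ and $(-\theta,-v)$ give $M(t)=0$, so one of them causes an error of at least $\|\theta\|=\eta/\bar\sigma_p$. Conversely, return any parameter consistent with $M(t)$ and the noise bound. The difference of two consistent pairs has zero registers and noise at most $2\eta$. The batch case is $W=I$. ∎

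For characteristic changes, replace $\theta$ in (1) by $\theta(k)$ and measure the disturbance by
$$
D=\sum_{k<t}\big(|v(k)|+\|\theta(k+1)-\theta(k)\|\big).
$$
Let $\sigma_{\rm ch}$ be the least $D$ subject to $\|\theta(t)\|=1$ and $Y=0$. Let $\bar\sigma_{\rm ch}$ be the least $D$ subject to $\|\theta(t)\|=1$ and $M(t)=0$. These define $L_{\rm ch}(n,N)$ as above, and Lemma 3 holds for estimating $\theta(t)$ under $D\le\eta$, with the same proof.

**Problem Formulation.** Determine the growth of $L_p(n,N)$ and $L_{\rm ch}(n,N)$. Up to a factor of two, these are the unavoidable ratios between recursive and batch estimation errors.

## 3. Proposed methods

This section gives the upper bounds, first for constant and then for changing parameters.

### 3.1 Augmented regressor matrix for $\ell_p$ noise

Algorithm 1 modifies the square-root-free Givens update of Gentleman (1973). That update has $p=2$ and uses the step $s$ in place of $s(2-s)$.

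**Algorithm 1.** Generation of the augmented regressor matrix

- **Step 1:** Set $\omega_i=0$ and $m_i=0\in\mathbb R^{1\times(n+1)}$ for $i=1,\dots,n$.
- **Step 2:** For each new sample, set $a=[\phi^T(k)\ \ y(k+1)]$. For $i=1,\dots,n$, let $w$ be the $i$th entry of $a$. If $w\ne0$, perform in order
$$
\omega_i\leftarrow\omega_i+|w|^p,\qquad s=|w|^p/\omega_i,\qquad e=a-wm_i,
$$
$$
m_i\leftarrow m_i+s(2-s)e/w,\qquad a\leftarrow(1-s)^{1/p}e.
$$
- **Step 3:** Take $\omega_i^{1/p}m_i$ as row $i$ of $[\Omega\ \ M]$, and return to Step 2.

Once $\omega_i>0$, the row $m_i$ begins with $i-1$ zeros and a one. Every row leaving stage $i$ begins with $i$ zeros. The coefficients do not depend on $y$, so this is an extension with $n$ registers and $O(n^2)$ total memory.

**Lemma 4.** For all data and all $x\in\mathbb R^n$,
$$
\|\Omega x-M\|_p\le3^n\|\Phi x-Y\|_p,\qquad
\|\Phi x\|_p\le(5p)^n\|\Omega x\|_p. \tag{3}
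$$

**Proof.** We use estimates of Hardy and Copson type. Fix one stage and multiply all its rows by a fixed vector in $\mathbb R^{n+1}$. At its $k$th sample, denote the resulting input, updated state, difference, and output by $a_k,m_k,e_k,r_k$. Let $\omega_k$ be the updated weight, and put $s_k=0$ if $w_k=0$. Define
$$
B_k=\omega_k|m_k|^p,\qquad B_0=0,\qquad \Gamma=(B_t+\|r\|_p^p)^{1/p}.
$$
Note that $\omega_{k-1}=(1-s_k)\omega_k$ and $(1-s_k)|w_k|^p=s_k\omega_{k-1}$. The one-step bounds below are immediate when $w_k=0$.

Since $m_k=(1-s_k)^2m_{k-1}+s_k(2-s_k)a_k/w_k$, convexity gives
$$
B_k\le(1-s_k)B_{k-1}+2|a_k|^p.
$$
Thus $B_t+\sum s_kB_{k-1}\le2\|a\|_p^p$. Moreover, $|r_k|\le|a_k|+(s_kB_{k-1})^{1/p}$. Minkowski's inequality yields $\Gamma\le3\|a\|_p$.

Conversely, apply
$$
|\alpha+\beta|^p\le(1-\eta)^{1-p}|\alpha|^p+\eta^{1-p}|\beta|^p,\qquad \eta=\frac{s_k}{2p},
$$
to $m_{k-1}=m_k-s_k(2-s_k)e_k/w_k$. Because $(1-\eta)^{p-1}\ge1-s_k/2$ and $1-s_k\le(1-s_k/2)^2$, we obtain
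$$
B_{k-1}\le(1-s_k/2)B_k+\tfrac12(4p)^p|r_k|^p.
$$
Summation gives $\sum s_kB_k\le(4p\Gamma)^p$. The identity $a_k=w_km_k+(1-s_k)^2e_k$ gives $|a_k|\le(s_kB_k)^{1/p}+|r_k|$. Hence $\|a\|_p\le5p\Gamma$.

Finally, chain the $n$ stages. The fixed vector $(x,-1)$ gives the first inequality in (3). The vector $(x,0)$, for which the outputs of the last stage vanish, gives the second. ∎

**Theorem 5.** For $1\le p<\infty$, $L_p(n,n)\le(15p)^n$. If $p$ is an even integer, then $L_p(n,N)=1$ for $N\ge\binom{n+p-2}{p-1}$.

**Proof.** If $Y=\Phi\theta+v$ gives $M=0$ in Algorithm 1, then (3) implies $\|\Phi\theta\|_p\le(15p)^n\|v\|_p$.

For even $p$, we use the familiar device of storing moments. Accumulate $y(k+1)$ times each monomial of degree $p-1$ in $\phi(k)$. If these registers vanish, so does $\sum(\phi^T(k)\theta)^{p-1}y(k+1)$. By Hölder's inequality,
$$
\|\Phi\theta\|_p^p=-\sum_k(\phi^T(k)\theta)^{p-1}v(k)\le\|\Phi\theta\|_p^{p-1}\|v\|_p.
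$$
Therefore $\bar\sigma_p=\sigma_p$. ∎

### 3.2 Two-layered algorithm for characteristic changes

We place an estimator before Algorithm 1 and compress its prediction errors. Designing a gain from a propagated basis is related to Frank and Zhuk (2018). Obtaining a new regression from a transition matrix follows Ortega et al. (2021).

**Algorithm 2.** Extension under characteristic changes

- **Step 1:** Set $x=0$ and $U=Z=I$, and initialize Algorithm 1 with $p=1$.
- **Step 2:** Compute $\varepsilon=y(k+1)-\phi^Tx$ and $\psi=Z^T\phi$. Pass $[\psi^T\ \ \varepsilon]$ to Algorithm 1.
- **Step 3:** Set $K=9^{-n}U^{-T}\operatorname{sgn}(U^T\phi)$ and $F=I-K\phi^T$. Update $x\leftarrow x+K\varepsilon$ and $Z\leftarrow FZ$.
- **Step 4:** Normalize the columns of $FU$. If a column is at distance less than $1/2$ from the span of its predecessors, replace it by its normalized component orthogonal to that span. Call the result $U$, and return to Step 2.

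**Lemma 6.** Algorithm 2 is well defined, $\|K\|\le3^{-n}$, and there are norms $V_k$ such that, with $\Lambda=3\cdot81^n$,
$$
V_k(z)\le\Lambda\|z\|,\qquad V_{k+1}(F(k)z)\le V_k(z)-|\phi^T(k)z|. \tag{4}
$$

**Proof.** Inductively, the columns $u_j$ of $U$ are unit vectors at distance at least $1/2$ from the span of their predecessors. If $z=\sum_{j\le i}c_ju_j$, then $|c_j|/2\le\|z\|+\sum_{l>j}|c_l|$. Back substitution gives $|c_j|\le2\cdot3^{i-j}\|z\|$. Hence $\|U^{-1}z\|_1\le3^n\|z\|$, so $\|K\|\le3^{-n}$ and $F$ is invertible. Step 4 therefore preserves the induction hypothesis.

Define $V_k(z)=\sum_j9^{n+j}|c_j|$. On the span of the first $i$ columns, $V_k(z)\le3\cdot9^{n+i}\|z\|$. This proves the first bound.

Let $w_i=\phi^Tu_i$ and $\bar u_i=Fu_i/\|Fu_i\|$. Then
$$
\|Fu_i\|^2=1-2\cdot9^{-n}|w_i|+w_i^2\|K\|^2\le1-9^{-n}|w_i|.
$$
If $\bar u_i$ is kept, $V_{k+1}(\bar u_i)=9^{n+i}$. If it is replaced, then
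$$
V_{k+1}(\bar u_i)\le\tfrac12\,9^{n+i}+3\cdot9^{n+i-1}\le9^{n+i}.
$$
In both cases, $V_{k+1}(Fu_i)\le9^{n+i}-|w_i|$. Multiplying by $|c_i|$ and summing proves the second bound. ∎

**Theorem 7.** $L_{\rm ch}(n,2n)\le7\cdot1215^n$.

**Proof.** The registers of Algorithm 2 are $x$ and $M$. The vector $\xi(k)=\theta(k)-x(k)-Z(k)\theta(0)$ satisfies $\xi(0)=0$ and
$$
\xi(k+1)=F\xi(k)-Kv(k)+\theta(k+1)-\theta(k).
$$
Also, $\varepsilon-\psi^T\theta(0)=\phi^T\xi+v$. Let $\Psi$ stack the rows $\psi^T(k)$. Summing (4) and using $\Lambda\|K\|+1\le\Lambda$ gives
$$
\|\varepsilon-\Psi\theta(0)\|_1\le\Lambda D.
$$
If $M(t)=0$, then (3) gives $\|\Psi\theta(0)\|_1\le15^n\Lambda D$. Hence $\|\varepsilon\|_1\le(15^n+1)\Lambda D$.

Now take the trajectory equal to $\theta(k)-x(k)$ for $k<t$ and to $\theta(t)$ at time $t$, with noise $v-\varepsilon$. All its outputs are zero. The total variation of $x$ is at most $\|\varepsilon\|_1/3$, so its disturbance is at most
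$$
D+2\|\varepsilon\|_1\le7\cdot1215^nD.
$$
This proves $\sigma_{\rm ch}\le7\cdot1215^n\bar\sigma_{\rm ch}$. ∎

**Remark 8.** Algorithm 2 also provides the two-sided bounds for which inner forgetting was introduced. By (3) and (4),
$$
5^{-n}\|\Psi z\|_1\le\|\Omega z\|_1\le3^n\Lambda\|z\|.
$$
The left side never decreases in time, and $\Psi z=0$ implies $Z(k)z=z$ throughout, hence $\Phi z=0$. Once FE holds, the singular values of $\Omega$ therefore stay between positive constants.

## 4. Lower-bound analysis and discussion

We first force a small loss on one block of data. Let $d$ be even, let $a$ be uniform on $Q=\{-1,1\}^d$, and put $S=\sum a_i$. Norms of functions on $Q$ use this probability measure.

We use the inequality of Bonami (1970): a multilinear polynomial $P$ of degree $r$ satisfies $\|P\|_p\le(p-1)^{r/2}\|P\|_2$ for $p\ge2$. In particular, $1\le\|S\|_p\le C\sqrt d$ for every $p\ge1$. The use of the cube and of an integral formula to separate even from non-even exponents is borrowed from Li et al. (2021).

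**Lemma 9.** If $p$ is not an even integer, then for all sufficiently large even $d$,
$$
J=\mathbb E\big[\operatorname{sgn}(S)|S|^{p-1}\sin(\pi S/4)\big]\quad\text{satisfies}\quad |J|\ge cd^{-1/2}.
$$

**Proof.** For a smooth odd function $f$, let $\mathcal Rf$ be $f$ minus its Taylor terms at zero of degree less than $p-1$. Since $p-1$ is not an odd integer,
$$
\kappa=\int_0^\infty(\mathcal R\sin)(s)\,s^{-p}\,ds
$$
converges, conditionally when $p=1$. For $p<2$, it is an alternating series with decreasing terms. For $p>2$, the Taylor remainder of the sine has constant sign. Thus $\kappa\ne0$.

Replacing $\sin s$ by $\sin(Ss)$ multiplies the integral by $\operatorname{sgn}(S)|S|^{p-1}$. Therefore $\kappa J=\int_0^\infty(\mathcal RG)(s)s^{-p}ds$, where
$$
G(s)=\mathbb E[\sin(Ss)\sin(\pi S/4)]=\tfrac12\big[\cos^d(s-\pi/4)-\cos^d(s+\pi/4)\big].
$$
On $[0,\pi/8]$, $G$ and its derivatives of any fixed order are exponentially small in $d$. So are the integral over this interval and the integrals of the removed Taylor terms over $[\pi/8,\infty)$. Since $G(s+\pi/2)=-G(s)$, what remains is
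$$
\int_{\pi/8}^{5\pi/8}G(s)\sum_{j\ge0}(-1)^j(s+j\pi/2)^{-p}\,ds.
$$
On this interval, the series is positive, continuous, and independent of $d$. The term $\cos^d(s+\pi/4)$ is exponentially small. The term $\cos^d(s-\pi/4)$ is nonnegative and has integral at least $cd^{-1/2}$. ∎

Let $E\in\mathbb R^{2^d\times d}$ have the elements of $Q$ as rows, scaled so that $\|Eu\|_p=1$ in the ordinary $\ell_p$ norm for every $u\in Q$.

**Lemma 10.** For suitable $c,C$, let $d$ be even and assume one of the following:

- (i) $p$ is not an even integer, $d\ge C\ln(2N)$, and $\epsilon=cd^{-p}$.
- (ii) $p$ is an even integer, $d\ge CN^{1/(p-1)}$, and $\epsilon=c$.

Then, for every $B\in\mathbb R^{N\times2^d}$, there are $u\in Q$ and $\nu\in\mathbb R^{2^d}$ with $B\nu=BEu$ and $\|\nu\|_p\le1-\epsilon$.

**Proof.** Regard vectors as functions on $Q$, and put $g_u(a)=u^Ta$. We must find $u$ with $\operatorname{dist}_p(g_u,\ker B)\le(1-\epsilon)\|S\|_p$.

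For a function $h$ on $Q$, define
$$
h_u(a)=h(u_1a_1,\dots,u_da_d),\qquad (Hf)(u)=\mathbb E[h_uf].
$$
Suppose $\|Hf\|_2\le\delta\|f\|_q$ for all $f$. By duality, $\operatorname{dist}_p(h_u,\ker B)$ is the maximum of $(Hf)(u)$ over $f$ in the row space of $B$ with $\|f\|_q\le1$. Let $f_1,\dots,f_m$, with $m\le N$, be an orthonormal basis of the image of that space under $H$. The maximum is at most $\delta(\sum f_i(u)^2)^{1/2}$, and the sum has mean $m$. Hence some $u$ satisfies, for every real $\tau$,
$$
\operatorname{dist}_p(g_u,\ker B)\le\|S-\tau h\|_p+|\tau|\delta\sqrt N. \tag{5}
$$

*Case (i).* Take $h=\sin(\pi S/4)$. Then $H$ is the imaginary part of the $d$th tensor power of $\frac12[e^{\mathrm i\pi ua/4}]_{u,a=\pm1}$. Both singular values of this matrix equal $2^{-1/2}$. Thus $\|H\|_{2\to2}\le2^{-d/2}$, while $\|H\|_{1\to2}\le1$. Monotonicity of norms for $p\le2$ and Riesz–Thorin interpolation for $p>2$ give $\delta=2^{-d/\max(p,2)}$.

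Either $S=h=0$ or $|S|\ge2$. For $|\tau|\le1$, Taylor's formula therefore gives
$$
\mathbb E|S-\tau h|^p\le\mathbb E|S|^p-p\tau J+C(p-1)\tau^2\,\mathbb E[|S|^{p-2};S\ne0].
$$
The last term is at most $C\tau^2d^{p/2-1}$. For $p=1$ it vanishes, and for $p>2$ this follows from $\|S\|_p\le C\sqrt d$. For $1<p<2$, split the expectation at $|S|=\sqrt d$ and use $\Pr(S=j)\le d^{-1/2}$.

Choose $\tau=\eta\operatorname{sgn}(J)d^{(1-p)/2}$ with a small constant $\eta>0$. By Lemma 9, the $p$th moment decreases by at least $cd^{-p/2}$. Since $\mathbb E|S|^p\le Cd^{p/2}$,
$$
\|S-\tau h\|_p\le(1-cd^{-p})\|S\|_p.
$$
For $d\ge C\ln(2N)$, the last term of (5) consumes at most half of this improvement.

*Case (ii).* Let $r=p-1$ and
$$
h(a)=\binom dr^{-1/2}\sum_{|I|=r}\prod_{i\in I}a_i.
$$
Then $H=\binom dr^{-1/2}\Pi$, where $\Pi$ is the orthogonal projection onto homogeneous multilinear polynomials of degree $r$. Bonami's inequality gives $\|h\|_p\le C$ and
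$$
\|\Pi f\|_2^2\le\|f\|_q\|\Pi f\|_p\le C\|f\|_q\|\Pi f\|_2.
$$
Hence we may take $\delta=Cd^{-r/2}$. Moreover, $\mathbb E[S^rh]=r!\binom dr^{1/2}\ge cd^{r/2}$.

Take $\tau=\eta\sqrt d$ with $0<\eta\le1$. The binomial theorem and Hölder's inequality give
$$
\mathbb E(S-\tau h)^p\le\mathbb ES^p-(c\eta-C\eta^2)d^{p/2}.
$$
A small constant $\eta$ yields $\|S-\tau h\|_p\le(1-c)\|S\|_p$. Since $\|S\|_p\ge\sqrt d$, the last term of (5) consumes at most half of this improvement when $d\ge CN^{1/r}$. ∎

Next, we multiply these losses. Each sample of a hard record is replaced by a block, and all blocks share the same $d$ additional parameters.

**Theorem 11.** Let $1\le p<\infty$.

(i) If $p$ is not an even integer and $n\ge C\ln(2N)$, then
$$
L_p(n,N)\ge\exp\!\left(\frac{cn}{\ln^{p+1}(2N)}\right).
$$

(ii) If $p$ is an even integer and $n\ge CN^{1/(p-1)}$, then
$$
L_p(n,N)\ge\exp\!\left(\frac{cn}{N^{1/(p-1)}}\right).
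$$

Both bounds hold already on records with $1/2\le\|\phi(k)\|\le1$ and $\Phi^T\Phi\ge I$. Without these two additional restrictions, bound (i) with $p=1$ also holds for $L_{\rm ch}(n,N)$.

**Proof.** Take the smallest $d$ allowed by Lemma 10, with its $\epsilon$. We may assume $n>d$ by the choice of $C$. Put
$$
\gamma=1-\epsilon/2,\qquad m=\lfloor(n-1)/d\rfloor\ge n/(2d),\qquad n_0=n-md.
$$
Temporarily allow regressors of any size. We construct finite families $\mathcal F_\ell$ of FE records, of a common length within each family and with $n_0+\ell d$ columns, such that
$$
\text{every extension with $N$ registers has }\bar\sigma_p\le\gamma^\ell\sigma_p\text{ on some member of }\mathcal F_\ell. \tag{6}
$$
The family $\mathcal F_0=\{I_{n_0}\}$ starts the induction.

*Construction.* Let $\Psi\in\mathcal F_\ell$ have rows $\psi_1^T,\dots,\psi_T^T$, and let $u_1,\dots,u_T\in Q$. For a large number $R$, put
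$$
X_j=\sum_{i\le j}R^{-i}u_i\psi_i^T,\qquad X_0=0.
$$
Let $\Phi$ consist of the consecutive blocks
$$
\Phi_j=R^jE\,[-X_{j-1}\ \ I_d],\qquad j=1,\dots,T+1.
$$
The family $\mathcal F_{\ell+1}$ contains all these records. For $z=(x,X_Tx+e)$ with $\|x\|\le1$,
$$
\Phi_jz=(\psi_j^Tx)Eu_j+R^jEe+O(R^{-1})\quad(j\le T),\qquad \Phi_{T+1}z=R^{T+1}Ee. \tag{7}
$$
The constants in $O(\cdot)$ depend only on $\mathcal F_\ell$, $d$, and $p$.

*Available excitation.* Suppose $\|z\|=1$ and $\|\Phi z\|_p\le\sigma_p(\Psi)$. The last block forces $e=O(R^{-T-1})$, so $\|x\|\ge1-O(R^{-1})$. The other blocks give $\|\Phi z\|_p\ge\|\Psi x\|_p-O(R^{-1})$. Thus
$$
\sigma_p(\Phi)\ge\sigma_p(\Psi)-O(R^{-1}). \tag{8}
$$

*Retained excitation.* Fix an extension in the larger dimension. Over block $j$, with outputs $Y_j$, it acts as $M\mapsto A_jM+B_jY_j$. The matrices $A_j,B_j$ depend only on the $\psi_i,u_i$ with $i<j$. We may therefore choose $u_j,\nu_j$ by applying Lemma 10 to $B_j$, with a fixed selection rule. The recursion
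$$
M\mapsto A_jM+(B_jEu_j)y_j \tag{9}
$$
is then an extension with $N$ registers for the regressors $\psi_j$.

By (6), there are $\Psi\in\mathcal F_\ell$, a unit vector $x$, and noise $w$ with $\|w\|_p\le\gamma^\ell\sigma_p(\Psi)$ such that $y=\Psi x+w$ drives (9) to zero. On the corresponding $\Phi$, take the parameter $z=(x,X_Tx)$, for which $\|z\|\ge1$, and the outputs
$$
Y_j=(\psi_j^Tx)Eu_j+w_j\nu_j\quad(j\le T),\qquad Y_{T+1}=0.
$$
Because $B_j\nu_j=B_jEu_j$, the registers follow (9) and end at zero. By (7), $\|Y-\Phi z\|_p\le(1-\epsilon)\|w\|_p+O(R^{-1})$. Hence
$$
\bar\sigma_p(\Phi)\le(1-\epsilon)\gamma^\ell\sigma_p(\Psi)+O(R^{-1}). \tag{10}
$$
The family $\mathcal F_\ell$ is finite and $1-\epsilon<\gamma$. By (8) and (10), one sufficiently large $R$, independent of the extension, proves (6) for $\ell+1$. At level $m$, the loss is at least
$$
\gamma^{-m}\ge\exp\big(\epsilon n/(4d)\big),
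$$
which gives both stated exponents.

*Normalization.* Property (6) is unchanged by scaling the whole family, and no row is zero. Scale $\mathcal F_m$ so that all rows have norm at least one. Replace each row $\phi$ by $j=\lceil\|\phi\|^p\rceil$ copies of $j^{-1/p}\phi$, whose norm lies in $[1/2,1]$. Applied to outputs and noise, this replacement preserves $\ell_p$ norms. An extension for the expanded records thus induces one for the original records, with the same $\sigma_p$ and no smaller $\bar\sigma_p$. Hence (6) persists. A sufficiently large scaling also ensures $\Phi^T\Phi\ge I$.

*Characteristic changes.* For $p=1$, instead scale $\mathcal F_m$ so that $\sum_k\|\phi(k)\|\le1$. Every trajectory with zero outputs then satisfies $\|\Phi\theta(t)\|_1\le D$, so $\sigma_{\rm ch}\ge\sigma_1$. Constant trajectories give $\bar\sigma_{\rm ch}\le\bar\sigma_1$. The claim follows from (6). ∎

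**Corollary 12.** Fix $1\le p<\infty$ and let $n\to\infty$.

- (a) If $p$ is not an even integer and $2n\le N\le n^{O(1)}$, then $\ln L_p(n,N)=n^{1-o(1)}$. The same holds for $L_{\rm ch}(n,N)$.
- (b) If $p$ is an even integer, then $\Theta(n^{p-1})$ registers are necessary and sufficient for bounded loss.
- (c) With $O(n)$ registers, polynomial loss is attainable if and only if $p=2$.

**Proof.** Combine Theorems 5, 7, and 11. In (c), every even $p\ge4$ gives a loss of at least $\exp(\Omega(n^{2/3}))$. ∎

**Remark 13.** The obstruction is causality. Every $n$-dimensional subspace of a normed space is the range of a projection of norm at most $\sqrt n$ (Kadec and Snobar, 1971). Write such a projection onto the range of an FE record as $\Phi W$. The $n$ registers $WY$ then satisfy $\sigma_p\le\sqrt n\,\bar\sigma_p$, and they can be accumulated recursively if the regressors are known in advance.

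## 5. Examples

Two scalar calculations show that the conventional methods do not attain even a finite loss, in contrast to Theorems 5 and 7.

**Case (i): RLS without forgetting.** The register is $\Phi^TY$, so duality gives
$$
\sigma_p/\bar\sigma_p=\|\Phi\|_p\|\Phi\|_q/\|\Phi\|_2^2.
$$
Take one regressor equal to $1$ and $m$ regressors equal to $m^{-1/2}$. The ratio is at least $m^{|1/2-1/p|}/2$, which is unbounded for $p\ne2$. Algorithm 1 keeps it at most $15p$.

**Case (ii): two-layered forgetting.** Fix inner and outer forgetting factors $\mu,\lambda\in(0,1)$, and take $\phi(k)=\eta\in(0,1]$. With $\vartheta=M/\Omega$, the method of Tsuruhara and Ito (2025) becomes
$$
\vartheta(k+1)=\vartheta(k)+\alpha_k\big(y(k+1)/\eta-\vartheta(k)\big),
$$
$$
\hat\theta(k+1)=\hat\theta(k)+\beta_k\big(\vartheta(k)-\hat\theta(k)\big),
$$
where $\alpha_k\to\mu$ and $\beta_k\to1-\lambda$. For $\theta=1$ without noise, both states tend to one.

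For large $t$, noise of size $O(\eta)$ at step $t-2$ makes $\hat\theta(t)=0$, and noise of size $O(\eta)$ at step $t-1$ makes $M(t)=0$. Thus $\bar\sigma_p$ and $\bar\sigma_{\rm ch}$ are $O(\eta)$, with constants depending only on $\mu,\lambda$.

However, $\sigma_p=\eta t^{1/p}$. Also, if $t\eta\ge1$, a zero-output trajectory with $|\theta(t)|=1$ and $\rho=\min_k|\theta(k)|$ has $D\ge1-\rho+t\eta\rho\ge1$. Hence $\sigma_{\rm ch}\ge1$. The loss is therefore infinite for every such pair of forgetting factors, even when the batch estimator must also tolerate characteristic changes.

## 6. CONCLUSIONS

In this study, we bounded how far layered forgetting can be improved under FE and worst-case $\ell_p$ noise, for finite $p$ and recursions of the form (2). With polynomially many registers and non-even $p$, the best loss is exponential in the number of parameters, up to a polylogarithmic factor in the exponent. For even $p$, order $n^{p-1}$ registers remove the loss, and that order is necessary. For summable noise and characteristic changes, two layers with $O(n^2)$ memory already come within such a factor of the best exponent attainable with polynomially many registers. Closing the polylogarithmic gap, and treating memories that select data according to the outputs, remain open.
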